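# The Approximation Ratio of Multiserver SRPT in the M/G/k Is at Least e/(e−1)

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiserver SRPT has asymptotically optimal mean response time in the M/G/$k$ when $k$ and a suitable job size distribution are held fixed and the load tends to capacity. It is not exactly optimal, but the improvements reported so far are about one percent. We show that its loss can be far larger. For every large $k$, we construct a finitely supported job size distribution on which, at load $1-e^{-(e-2)k}$, multiserver SRPT has mean response time at least $e/(e-1)-o(1)\approx 1.58$ times that of an online $k$-server policy. The same holds for multiserver PSJF and RS. The proof combines a distribution-free lower bound for multiserver priority queues with a new policy that moves almost all idle time onto one server. The example uses many servers and widely separated job sizes, and we do not prove a matching upper bound on the ratio.

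## 1 Introduction

On one server, Shortest Remaining Processing Time (SRPT) minimizes mean response time [15]. Its $k$-server version, SRPT-$k$, serves the $k$ jobs that are closest to completion. Against an adversary, SRPT-$k$ can be worse than optimal by an unbounded factor [12].

Poisson arrivals look much more favorable. Grosof, Scully, and Harchol-Balter [7] proved that in the M/G/$k$, the ratio between SRPT-$k$ and the best $k$-server policy, OPT-$k$, tends to 1 as the load $\rho$ tends to 1. Their theorem covers every fixed $k$ and every fixed bounded size distribution, among others. They proved the same for Preemptive Shortest Job First (PSJF) and for Remaining Size Times Original Size (RS). Later work showed that SRPT-$k$ can be beaten, with simulated gains peaking near 0.9% [6].

This evidence suggests a strengthening of the heavy-traffic theorem.

> *Is SRPT-$k$ close to optimal in every M/G/$k$, or at least in every heavily loaded one?*

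We show that the answer to both parts is no.

> *At every load close enough to 1, there are a number of servers and a bounded size distribution for which SRPT-$k$ is 58% worse than optimal.*

We state our bounds for the mean number of jobs $\mathbf E[N]$, which is proportional to mean response time $\mathbf E[T]$ by Little's law. Throughout,
$$L=\ln\frac1{1-\rho}.$$

Our first result is a lower bound. Let $\mu_k(\rho)$ be the solution $\mu$ of
$$\mathbf E\big[(k-\mathrm{Poi}(\mu))^+\big]=k(1-\rho).\tag{1.1}$$
In words, $\mu_k(\rho)$ is the mean that $N$ would need to have if it were Poisson distributed. Call a size distribution *$\delta$-separated* if it takes finitely many values $x_1<x_2<\cdots$ and $x_{i-1}\le\delta x_i$ for all $i\geq 2$.

**Theorems 5.2 and 5.3.** *For every $k$, every $\rho<1$, and every size distribution, $\mathbf E[N^{\text{PSJF-}k}]\ge\mu_k(\rho)$. If the distribution is $\delta$-separated with $0<\delta<1$, then $\mathbf E[N^{\text{SRPT-}k}]\ge\mu_k((1-\delta)\rho)$.*

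Our second result is a policy, called Funnel, that beats this bound on a suitable distribution.

**Theorem 6.1.** *Let $k$ be sufficiently large and let $\ln(2k)<L\le k^2$. There is a $(1-\rho)$-separated size distribution for which, at load $\rho$,*
$$\mathbf E[N^{\text{Funnel}}]\le k+L+2k^{7/8}.$$

At $L=(e-2)k$, the lower bound is about $ek$ and the upper bound is about $(e-1)k$. This gives the main result.

**Theorem 7.1.** *Fix $\beta>1$, and let $k\to\infty$ with loads satisfying $L/k\to\beta-1-\ln\beta$. There are finitely supported size distributions, depending on $k$ and the load, for which*
$$\liminf_{k\to\infty}\frac{\mathbf E[T^{\text{SRPT-}k}]}{\mathbf E[T^{\text{OPT-}k}]}\ge\frac{\beta}{\beta-\ln\beta}.$$
*At $\beta=e$, the right side is $e/(e-1)$.*

Section 8 extends the theorem to PSJF-$k$, RS-$k$, and other policies that favor small jobs. It also shows that no policy, on any distribution, improves Theorem 6.1 by more than $o(k)$.

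The two halves of the proof are related. Under a priority rule, extra arrivals can only delay a job. This makes the presence of different jobs positively correlated, so $N$ is at least as variable as a Poisson variable. To keep servers from idling, $N$ must then have a large mean. Funnel removes the downward variability of $N$ by leaving small pieces of jobs unfinished and serving them when arrivals run short.

## 2 Prior Work

### 2.1 Upper Bounds for Multiserver SRPT

The analysis in [7] compares SRPT-$k$ with SRPT on one server of the same total speed, and bounds the difference in $\mathbf E[N]$ by $O(kL)$. The same authors later extended this bound to the Gittins policy [16]. That paper introduced the work integral formula, now called WINE, which we use in Section 8. These bounds give heavy-traffic optimality when the single-server value grows faster than $kL$. Theorem 7.1 shows that no sharper analysis can make the convergence uniform in $k$ and the size distribution.

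### 2.2 Improving on Multiserver SRPT

Grosof [5] posed the performance of SRPT-$k$ outside the heavy-traffic limit as an open problem. The work closest to ours is by Grosof and Hurtado-Lange [6], building on Grosof and Wang [8]. Their policy occasionally serves a large job ahead of a small one to preserve parallelism. They prove a strict improvement over SRPT-$k$ for every $k\ge2$, load, and distribution, but not a substantial one. Our result concerns a specific family of systems, and the improvement is a large constant factor.

Wang and Grosof [17] ask how much improvement is possible and give lower bounds valid for all policies. Such bounds cannot separate SRPT-$k$ from OPT-$k$. Theorems 5.2 and 5.3 can, because they use the structure of the policy.

### 2.3 Related Techniques

For $k=1$ we have $\mu_1(\rho)=L$, and Theorem 5.2 recovers a bound of Wierman, Harchol-Balter, and Osogami [18]. It is well known that positive dependence increases a sum in convex order, and comparisons with the Poisson distribution through size biasing and thinning appear in [3, 4]. We apply these ideas to the jobs in a queue.

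Funnel also has several precedents. Assigning size ranges to servers is due to Harchol-Balter, Crovella, and Murta [9]. Holding a safety stock to prevent idleness is standard in heavy-traffic control [2]. Li, Harchol-Balter, and Scheller-Wolf [13] set one server aside for large jobs in order to optimize the response time tail. They also observe that SRPT-$k$ cannot direct all spare capacity to one large job.

## 3 Model

Jobs arrive in a Poisson process of rate $\lambda$. Their sizes are i.i.d. copies of $S$ and are known on arrival. There are $k$ servers of speed 1, so the load is $\rho=\lambda\mathbf E[S]/k<1$. The servers in [7] have speed $1/k$, which only changes the unit of size. A job uses at most one server at a time, and preemption and migration are free.

We write $N$ and $T$ for the steady-state number of jobs and response time, so $\mathbf E[N]=\lambda\mathbf E[T]$. We define $\mathbf E[T^{\text{OPT-}k}]$ as the infimum over online policies, which may depend on $k$, $\lambda$, and $S$.

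SRPT-$k$, PSJF-$k$, and RS-$k$ rank jobs by remaining size, original size, and the product of the two, respectively. Smaller values rank higher, ties go to the earlier arrival, and the top $k$ jobs are served.

The *offered work* of a class of jobs is its arrival rate times its mean size. In a stable system, this is the mean number of servers the class occupies. The total offered work is $k\rho$.

## 4 Background and Challenges

This section gives intuition only. The proofs do not depend on it.

### 4.1 Where SRPT-k Loses

Suppose the jobs smaller than a given large job leave $I$ servers free. The spare capacity is $\mathbf E[I]$, but the large job progresses only at rate $\mathbf P\{I\ge1\}$. The remaining capacity goes to still larger jobs or is lost. Large jobs would therefore do best if free servers always appeared one at a time.

If that could be arranged, the small jobs would occupy $k-1$ servers and the large jobs would see a single-server queue. With widely separated sizes, that queue holds about $L$ jobs. The total would be about $k+L$.

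### 4.2 Why Keeping Servers Busy Is Hard

The system can afford to waste only $ke^{-L}$ capacity. When $L$ is proportional to $k$, even exponentially unlikely lulls in the arrivals must be covered. Storing $k$ extra jobs would cover them, but then the total is $2k+L$. At $L=(e-2)k$, this cancels the whole gain.

Funnel stores only $o(k)$ extra jobs. It divides the small jobs into classes that evolve on very different time scales. When several classes have a lull together, the stored jobs cover only the fastest of them. Each slower class keeps its own servers busy on unfinished pieces of its own jobs. These pieces last a long time, because on the time scale of a slow class, the lulls of faster classes are brief and rare.

## 5 Lower Bound for SRPT-k

### 5.1 Fixed Priorities

A *fixed-priority policy* ranks jobs by a function of original size, breaks ties by arrival order, and serves the top $k$. PSJF-$k$ is an example.

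**Lemma 5.1.** *Under a fixed-priority policy, adding jobs to a finite arrival sequence does not make any job complete earlier.*

*Proof.* Use induction down the priority order. An unfinished job is served exactly when fewer than $k$ jobs of higher priority are present. By the induction hypothesis, adding jobs can only shrink this set of times. ∎

We use two facts about a Poisson process $\xi$ with finite intensity measure $\nu$ [11, Chapters 4 and 20]. Write $\xi+z$ for $\xi$ with the point $z$ added.

- The *Mecke equation* states that $\mathbf E\sum_{z\in\xi}F(z,\xi)=\int\mathbf E[F(z,\xi+z)]\,\nu(dz)$ for bounded $F$.
- The *Harris–FKG inequality* states that two bounded functions of $\xi$ have nonnegative covariance if neither decreases when points are added.

The left side of (1.1) is continuous and strictly decreasing in $\mu$, from $k$ to 0. Hence $\mu_k(\rho)$ is well defined and increasing in $\rho$.

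**Theorem 5.2.** *For every $k$, every $\rho<1$, every size distribution, and every fixed-priority policy,*
$$\mathbf E[N]\ge\mu_k(\rho).$$

*Proof.* Start the system empty at time 0 and fix $t$. Let $\xi$ be the Poisson process of (arrival time, size) pairs up to time $t$. Let $X(\xi)$ be the number of jobs present at $t$, and let $\mu=\mathbf E[X]$. Let $A_z(\xi)$ indicate that job $z$ is present at $t$ when the arrivals are $\xi+z$.

By Lemma 5.1, both $A_z$ and $X$ are nondecreasing in $\xi$. The lemma also gives $X(\xi+z)\ge X(\xi)+1$ whenever $A_z(\xi)=1$. For bounded nondecreasing $f$, the two facts above therefore yield
$$
\begin{aligned}
\mathbf E[Xf(X-1)]&=\int\mathbf E\big[A_z(\xi)\,f(X(\xi+z)-1)\big]\,\nu(dz)\\
&\ge\int\mathbf E[A_z\,f(X)]\,\nu(dz)\\
&\ge\int\mathbf E[A_z]\,\nu(dz)\;\mathbf E[f(X)]=\mu\,\mathbf E[f(X)].
\end{aligned}\tag{5.1}
$$

We now interpolate between $X$ and a Poisson variable. For $s\in[0,1]$, let $Y_s\sim\mathrm{Poi}((1-s)\mu)$ be independent of everything else, and put
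$$\Phi(s)=\mathbf E\big[(k-\mathrm{Bin}(X,s)-Y_s)^+\big].$$
Differentiating the binomial and Poisson probabilities gives
$$\Phi'(s)=\mathbf E[Xf_s(X-1)]-\mu\,\mathbf E[f_s(X)],\qquad f_s(n)=-\mathbf P\{\mathrm{Bin}(n,s)+Y_s<k\}.$$
Each $f_s$ is bounded and nondecreasing, so $\Phi'\ge0$ by (5.1). Comparing $s=1$ with $s=0$ gives
$$\mathbf E[(k-X)^+]\ge\mathbf E[(k-\mathrm{Poi}(\mu))^+].$$

Starting the system earlier only adds jobs. So as $t\to\infty$, $X$ increases stochastically to $N$, and $\mu$ increases to $\mathbf E[N]$, which we may assume is finite. The left side tends to the mean number of idle servers, $k(1-\rho)$. The claim follows from (1.1). ∎

### 5.2 From Fixed Priorities to SRPT-k

Lemma 5.1 fails for SRPT, because delaying one job can let another overtake it. We instead use two properties of the SRPT ranking.

- **(R1)** If the remaining size of job $u$ exceeds the original size of job $v$, then $v$ ranks above $u$.
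- **(R2)** Among jobs of equal original size, earlier arrivals rank higher.

Property (R1) is immediate. For (R2), the earlier job has no more remaining work when the later one arrives, and from then on it is served whenever the later one is.

**Theorem 5.3.** *Let $S$ be $\delta$-separated, with $0<\delta<1$. Under SRPT-$k$, or any policy that serves the top $k$ jobs of a ranking satisfying (R1) and (R2),*
$$\mathbf E[N]\ge\mu_k((1-\delta)\rho).$$

*Proof.* Define a *trimmed system* that has the same arrivals, multiplies every size by $1-\delta$, and uses PSJF-$k$. Start both systems empty. Call a job in the original system *young* from its arrival until it has received a fraction $1-\delta$ of its size.

We claim that every job present in the trimmed system is young in the original system. We prove this on any finite time interval by induction down the PSJF order.

Suppose job $u$, of size $x_i$, is young and in service in the original system. Its remaining size exceeds $\delta x_i$, and hence exceeds every smaller size in the support of $S$. By (R1) and (R2), every job present that precedes $u$ in the PSJF order ranks above $u$. There are thus fewer than $k$ such jobs. By induction, the trimmed system also has fewer than $k$ of them, so it is serving $u$ or has completed $u$.

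It follows that the trimmed system completes $u$ no later than the time $u$ stops being young. This proves the claim. The trimmed system has load $(1-\delta)\rho$, so Theorem 5.2 finishes the proof. ∎

## 6 The Funnel Policy

**Theorem 6.1.** *Let $k$ be sufficiently large and let $\ln(2k)<L\le k^2$. There is a $(1-\rho)$-separated size distribution for which, at load $\rho$,*
$$\mathbf E[N^{\text{Funnel}}]\le k+L+2k^{7/8}.$$

Throughout this section, $k$ exceeds a sufficiently large absolute constant.

### 6.1 The Workload

Set
$$b=\lfloor k^{3/4}\rfloor,\quad h=\lceil k^{1/2}\rceil,\quad g=\Big\lfloor\frac{k-1}{b}\Big\rfloor,\quad d=k-1-g(b-h),\quad B=6b,\quad H=k^{7/8}.$$
Since $gh=(1+o(1))b$ and $d\le b+gh$, we have
$$2b+3gh\le B,\qquad d+1\le B,\qquad 2(B+1)\le H\le k.\tag{6.1}$$

One server is the *outlet*, and the other $k-1$ form the *pool*. The pool consists of $g$ groups of $b$ servers each, with fewer than $b$ servers left over.

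Let $\varepsilon=k(1-\rho)$, so that $ke^{-k^2}\le\varepsilon<1/2$. Let $n=k^4$, and let $u_0>u_1>\dots>u_n$ be the geometric sequence from $u_0=(1-\varepsilon)/2$ to $u_n=\varepsilon/2$. The jobs fall into the following classes.

| Class $i$ | Name | Offered work $a_i$ |
|---|---|---|
| $1,\dots,g$ | base classes | $b-h$ each |
| $g+1$ | gate | $d+1/4$ |
| $g+2$ | reserve | $1/4$ |
| $g+2+j$, for $1\le j\le n$ | large classes | $u_{j-1}-u_j$ |

The first $g+2$ classes offer $k-1/2$ and the large classes offer $1/2-\varepsilon$. The total is $k\rho$, as required.

Class $i$ jobs all have size $x_i$ and arrive at rate $a_i/x_i$. We take $x_1=1$ and choose $x_2,x_3,\dots$ in order. The phrase "for large $x_i$" means for all $x_i$ above a threshold that depends on $k$, $\rho$, and $x_1,\dots,x_{i-1}$. We also require $x_i\ge x_{i-1}/(1-\rho)$, which makes the distribution $(1-\rho)$-separated.

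### 6.2 The Policy

For a base class $i$, let $y_i=x_i/k$. Class $i$ is *low* if fewer than $b-3h$ of its jobs arrived in the last $x_i-y_i$ time units. For $2\le i\le g$, *alarm $i$* is on whenever some class $j<i$ is low. Alarm 1 is always on.

**Definition 6.2.** Funnel assigns servers by the following rules, applied in order.

1. **Base classes.** Class $i$ jobs are assigned round-robin to the servers of group $i$. Each server works on its assigned jobs in first-come, first-served (FCFS) order. However, it pauses whenever its remaining assigned work is at most $y_i$ and alarm $i$ is off. Let $J$ be the number of pool servers not serving base jobs.
2. **Gate.** Let $V$ be the remaining gate work divided by $x_{g+1}$. The gate is offered $\min(J,B)$ of the free pool servers. If $V>H$, it is also offered the outlet. It runs its oldest jobs on the offered servers. The gate is *low* if $V<B$.
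3. **Reserve.** A reserve job is *held* until $B$ further reserve jobs have arrived, and is *released* from then on. While the gate is low, pool servers that are still free run held jobs, oldest first. The outlet, when the gate is not using it, runs released jobs in FCFS order.
4. **Large classes.** If the outlet is still free, it runs the oldest job of the lowest-numbered nonempty large class.

Funnel sometimes idles a server while jobs wait. This is only a convenience. One can simulate Funnel and give idle servers to waiting jobs, and no job then completes later.

### 6.3 Separating the Time Scales

No class is affected by higher-numbered classes. Classes $1,\dots,i$ therefore form a system of their own, which we call *System $i$*. It regenerates whenever it empties, provided we number the servers of each group from the current round-robin position. (An empty base class $j$ has had no arrival for at least $x_j$ time units, so the alarms retain no memory.)

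We call System $i$ *regular* if the time between successive emptyings has a finite exponential moment. A regular system has a stationary ergodic version [1, Chapter VI], and all probabilities below refer to that version. System 1 is a stable M/D/$b$ queue and is regular. The next two lemmas are routine, and we prove them in Appendix A.

**Lemma 6.3.** *Let System $i-1$ be regular, and let $c(t)\ge0$ be a bounded function of its state with $\mathbf E[c]>a_i$. Suppose that*

*(a) class $i$ is served at rate at least $c(t)$ whenever its work exceeds some constant $w$, and*

*(b) class $i$ is served at rate at least 1 whenever it is nonempty and System $i-1$ is empty.*

*Then System $i$ is regular.*

**Lemma 6.4.** *Let $c(t)$ be a bounded function of the state of a regular system, and let $\gamma<\mathbf E[c]$.*

*(a) The variable $\sigma=\sup_{s\le0\le t}\int_s^t(\gamma-c(v))\,dv$ has finite mean.*

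*(b) Let $c\ge0$ and $0<a<\gamma$. Consider an FCFS queue served at rate $c(t)$, with independent Poisson arrivals of size $x$ and offered work $a$. For all large enough $x$, its mean number of jobs is at most $a/(\gamma-a)$.*

We use the Pollaczek–Khinchine formula in the following form. If $A[s,0]$ is the work arriving to such a queue during $[s,0]$, then
$$\mathbf E\Big[\sup_{s\le0}\big(A[s,0]-\gamma|s|\big)\Big]=\frac{ax}{2(\gamma-a)}.\tag{6.2}$$

We also use the Chernoff bound $\mathbf P\{\mathrm{Poi}(m)\le m-z\}\le e^{-z^2/(2m)}$. In particular,
$$\mathbf P\{\mathrm{Poi}(m)\le k\}\le\zeta:=e^{-k^3/32}\qquad\text{for }m\ge k^3/4.\tag{6.3}$$

### 6.4 The Base Classes

The next lemma is the key step. Although $B=o(k)$, it bounds the probability of more than $B$ free pool servers by far less than $e^{-k}$.

**Lemma 6.5.** *System $g$ is regular, holds at most $k+\sqrt k$ jobs on average, and has $\mathbf E[J]=d$. For successively large $x_2,\dots,x_g$,*
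$$\mathbf P\{J>B\}\le2(g-1)\zeta.$$

*Proof.* **Regularity.** Let $W$ be the work at a server of group $i$, and let $W^\circ$ be the work it would have if it never paused. The server runs whenever $W>y_i$, so
$$W^\circ\le W\le W^\circ+y_i.$$
In any interval, the numbers of jobs assigned to two servers of the group differ by at most one. Their values of $W^\circ$ therefore differ by at most $x_i$. It follows that all $b$ servers are running if the group's work exceeds $3bx_i$.

If $i\ge2$ and System $i-1$ is empty, then class 1 is low, so alarm $i$ is on. Thus Lemma 6.3 applies with $c=b$. Each base class occupies $b-h$ servers on average, which gives $\mathbf E[J]=d$.

**Number of jobs.** Let $\lambda_i=(b-h)/x_i$. Interarrival times at one server of group $i$ are Erlang, with mean $b/\lambda_i$ and variance $b/\lambda_i^2$. By Kingman's bound [10], the mean of $W^\circ$ seen by an arrival is at most
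$$\frac{b/\lambda_i^2}{2(b/\lambda_i-x_i)}=\frac{b}{2h\lambda_i}.$$
A server holding two or more jobs never pauses. So a job reaches the front of its queue after mean time at most $b/(2h\lambda_i)+y_i$.

At most $b$ jobs are at the front of a queue, and $\lambda_iy_i\le1$. By Little's law, class $i$ has at most $b+b/(2h)+1$ jobs on average. The sum over the $g$ classes is at most $k+\sqrt k$.

**Alarms are rare.** The arrival count that determines whether class $i$ is low is Poisson, with mean $(b-h)(1-1/k)\in[b-2h,b]$. Hence class $i$ is low with probability at most $e^{-h^2/(2b)}\le e^{-k^{1/4}/2}$. For $i\ge2$,
$$\mathbf P\{\text{alarm }i\text{ is on}\}\le g\,e^{-k^{1/4}/2}<k^{-4}.\tag{6.4}$$

Call class $i\ge2$ *safe* if, during the last $k^3x_i$ time units,

- at least $b$ class $i$ jobs arrived, and
- alarm $i$ was on for total time less than $y_i$.

The first condition fails with probability at most $\zeta$, by (6.3). The second fails only if the alarm was on for at least a fraction $k^{-4}$ of the window. The alarm process is ergodic and does not depend on $x_i$. By (6.4) and the ergodic theorem, the probability of this failure tends to 0 as $x_i\to\infty$. For large $x_i$, class $i$ is therefore unsafe with probability at most $2\zeta$.

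**Free servers.** It remains to show that $J\le B$ when classes $2,\dots,g$ are all safe. We make two observations.

First, suppose class $i$ is not low. Its $b-3h$ most recent arrivals are at distinct servers, and each has remaining size greater than $y_i$. So group $i$ has at most $3h$ free servers.

Second, suppose class $i$ is safe. Each of its $b$ most recent arrivals came during the window and has been the last job at its server ever since. The final $y_i$ units of such a job are served only while alarm $i$ is on, so the job is unfinished. Consequently, if alarm $i$ is on now, group $i$ has no free server.

Now let $i$ be the lowest-numbered low class, if there is one. Earlier groups have at most $3h$ free servers each. Group $i$ has at most $b$. Later groups have none, because their alarms are on. If no class is low, every group has at most $3h$ free servers. Adding the leftover pool servers gives $J\le2b+3gh\le B$ in both cases. ∎

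### 6.5 The Gate

The gate is offered slightly less pool capacity than it needs. Its work therefore stays near the threshold $H$, so it almost always has enough jobs to fill the free pool servers.

**Lemma 6.6.** *System $g+1$ is regular. For large $x_{g+1}$, the gate has at most $H+2B+1$ jobs on average, is low with probability at most $k^{-4}$, and uses the outlet with probability at most $3/8$.*

*Proof.* Write $x=x_{g+1}$, and let $A$ denote arriving gate work. The gate has at least $V$ jobs. When $V>H$, it is therefore served at rate $c=\min(J,B)+1$. By Lemma 6.5,
$$\mathbf E[c]\ge d+1-k\,\mathbf P\{J>B\}>d+3/4.$$
When System $g$ is empty, the gate is offered $B$ pool servers. Lemma 6.3 gives regularity.

**Number of jobs.** Take $\gamma=d+3/4$, and define $\sigma$ as in Lemma 6.4(a). Looking back from time 0 to the last time that $V\le H$ gives
$$xV(0)\le xH+\sigma+\sup_{s\le0}\big(A[s,0]-\gamma|s|\big).$$
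By (6.2), $\mathbf E[V]\le H+\mathbf E[\sigma]/x+d+1/4$. The variable $\sigma$ does not depend on $x$, so $\mathbf E[V]\le H+B$ for large $x$. Only the $B+1$ oldest gate jobs can have received service. Hence the gate has at most $V+B+1$ jobs.

**Probability of being low.** While $V\le H$, the gate is served at rate at most $J$. Looking back to the last time that $V>H$ gives
$$x(H-V(0))\le\sigma'+xM,$$
where
$$\sigma'=\sup_{s\le0}\int_s^0\big(J(v)-d-\tfrac18\big)\,dv,\qquad xM=\sup_{s\le0}\Big(\big(d+\tfrac18\big)|s|-A(s,0]\Big).$$
The variable $\sigma'$ does not depend on $x$, and it is finite because $\mathbf E[J]=d$.

The variable $M$ is distributed as $\sup_{t\ge0}Z(t)$, where $Z(t)=(d+1/8)t-\Pi(t)$ and $\Pi$ is a Poisson process of rate $d+1/4$. Let $\theta=1/(4B)$. Since $1-e^{-\theta}\ge\theta-\theta^2/2$ and $d+1/4\le B$,
$$(d+1/4)(1-e^{-\theta})\ge(d+1/8)\theta.$$
So $e^{\theta Z(t)}$ is a supermartingale, and $\mathbf P\{M>z\}\le e^{-z/(4B)}$. Using (6.1),
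$$\mathbf P\{V<B\}\le\mathbf P\{\sigma'>x\}+e^{-(H-B-1)/(4B)}\le\mathbf P\{\sigma'>x\}+e^{-k^{1/8}/48}.$$
This is at most $k^{-4}$ for large $x$.

**Use of the outlet.** If $J\le B$ and the gate is not low, the gate uses all $J$ free pool servers. It therefore uses at least $d-k\,\mathbf P\{J>B\}-k^{-3}\ge d-1/8$ pool servers on average. It uses $d+1/4$ servers on average in total, which leaves at most $3/8$ for the outlet. ∎

### 6.6 The Reserve

The gate is low rarely, but our bound on that probability is much larger than $\varepsilon$. The reserve covers those times.

**Lemma 6.7.** *System $g+2$ is regular. For large $x_{g+2}$, the reserve has at most $B+1$ jobs on average, and System $g+2$ leaves the outlet free with probability greater than $u_0$.*

*Proof.* Write $x=x_{g+2}$. Let $c(t)$ indicate that the gate is not using the outlet, so $\mathbf E[c]\ge5/8$. If the reserve's work exceeds $Bx$, then a released job is present and the reserve is served at rate at least $c(t)$. If System $g+1$ is empty, both held and released jobs can run. Lemma 6.3 gives regularity.

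Each reserve arrival releases at most one job, whose remaining size is at most $x$. The number of released jobs is thus at most the number in an FCFS queue that is served at rate $c(t)$ and receives a job of size $x$ at each reserve arrival. Lemma 6.4(b), with $a=1/4$ and $\gamma=1/2$, bounds the mean of that number by 1. At most $B$ jobs are held.

Call the reserve *safe* if, during the last $k^3x$ time units, at least $B$ reserve jobs arrived and the gate was low for total time less than $x$. The gate is low with probability at most $k^{-4}<k^{-3}$. By (6.3) and the ergodic theorem, the reserve is unsafe with probability at most $2\zeta$ for large $x$.

Held jobs run only while the gate is low. So when the reserve is safe, its $B$ most recent arrivals are all unfinished. If also $J\le B$, then no pool server is idle: either the gate fills the free servers, or the gate is low and held jobs fill them. The mean number of idle pool servers is therefore at most
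$$2gk\zeta<\tfrac12ke^{-k^2}\le\varepsilon/2.$$

System $g+2$ has offered work $k-1/2$, so it leaves $1/2$ a server idle on average. More than $1/2-\varepsilon/2=u_0$ of this idleness is at the outlet. ∎

### 6.7 The Large Classes

*Proof of Theorem 6.1.* We show by induction on $j$ that System $g+2+j$ is regular and leaves the outlet free with probability greater than $u_j$. Lemma 6.7 is the case $j=0$.

The $j$th large class is an FCFS queue, served whenever the earlier classes leave the outlet free. Its offered work is $u_{j-1}-u_j$. Lemma 6.3 gives regularity, and subtracting this offered work completes the induction step.

Now apply Lemma 6.4(b) with $\gamma=u_{j-1}$. For large $x_{g+2+j}$, the $j$th large class has at most
$$\frac{u_{j-1}-u_j}{u_j}=e^{\ell/n}-1$$
jobs on average, where $\ell=\ln(u_0/u_n)\le L\le k^2$. Since $n=k^4$, the large classes together have at most
$$n(e^{\ell/n}-1)\le\ell+\ell^2/n\le L+1$$
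jobs on average. Adding the bounds of Lemmas 6.5–6.7,
$$\mathbf E[N^{\text{Funnel}}]\le(k+\sqrt k)+(H+2B+1)+(B+1)+(L+1)\le k+L+2k^{7/8}.\qquad∎$$

## 7 Suboptimality of SRPT-k

**Theorem 7.1.** *Fix $\beta>1$, and let $k\to\infty$ with loads satisfying $L/k\to\beta-1-\ln\beta$. There are finitely supported size distributions, depending on $k$ and the load, for which*
$$\liminf_{k\to\infty}\frac{\mathbf E[T^{\text{SRPT-}k}]}{\mathbf E[T^{\text{OPT-}k}]}\ge\frac{\beta}{\beta-\ln\beta}.$$
*At $\beta=e$, the right side is $e/(e-1)$.*

*Proof.* For large $k$ we have $\ln(2k)<L\le k^2$, so we may take the distribution from Theorem 6.1. Then
$$\mathbf E[N^{\text{OPT-}k}]\le(\beta-\ln\beta+o(1))\,k.$$
Theorem 5.3 with $\delta=1-\rho$ gives $\mathbf E[N^{\text{SRPT-}k}]\ge\mu_k(\rho^2)$.

Fix $\alpha\in(1,\beta)$. Using $k!\le e\,k^{k+1/2}e^{-k}$,
$$\mathbf E[(k-\mathrm{Poi}(\alpha k))^+]\ge\mathbf P\{\mathrm{Poi}(\alpha k)=k-1\}\ge\frac{e^{-(\alpha-1-\ln\alpha)k}}{\alpha e\sqrt k}.$$
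Because $\alpha-1-\ln\alpha<\beta-1-\ln\beta$, the right side eventually exceeds $2ke^{-L}\ge k(1-\rho^2)$. By (1.1), $\mu_k(\rho^2)>\alpha k$ for large $k$. Letting $\alpha\uparrow\beta$ and applying Little's law proves the theorem. ∎

**Corollary 7.2.** *For every $\eta>0$ and every $\rho$ sufficiently close to 1, there are a number of servers $k$ and a finitely supported size distribution such that, at load $\rho$,*
$$\mathbf E[T^{\text{SRPT-}k}]\ge\Big(\frac e{e-1}-\eta\Big)\,\mathbf E[T^{\text{OPT-}k}].$$

*Proof.* Along any sequence $\rho\to1$, take $k=\lceil L/(e-2)\rceil$ and apply Theorem 7.1 with $\beta=e$. ∎

These results are consistent with [7], which fixes $k$ and the distribution before raising the load. They show how late that limit can take effect. Every $C>0$ equals $\beta-1-\ln\beta$ for some $\beta>1$. So for no constant $C$ does load $1-e^{-Ck}$ make SRPT-$k$ asymptotically optimal, uniformly over bounded distributions, as $k\to\infty$.

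## 8 Other Scheduling Policies

### 8.1 PSJF-k, RS-k, and SMART Rankings

**Theorem 8.1.** *Theorem 7.1 and Corollary 7.2 hold, with the same distributions, if SRPT-$k$ is replaced by any fixed-priority policy, or by any policy that serves the top $k$ jobs of a ranking satisfying (R1) and (R2). This includes PSJF-$k$ and RS-$k$.*

*Proof.* The only fact used about SRPT-$k$ was $\mathbf E[N]\ge\mu_k(\rho^2)$. Theorems 5.2 and 5.3 give this for both families, and PSJF-$k$ belongs to the first.

For RS-$k$, write $s$ and $r$ for original and remaining size. If $r_u>s_v$, then $s_ur_u>s_v^2\ge s_vr_v$, which is (R1). Among jobs of equal original size, RS agrees with SRPT, which gives (R2). ∎

Property (R1) is the bias property of the SMART class [18]. It is conjectured in [7] that heavy-traffic optimality extends to multiserver SMART policies. For those that rank equal-sized jobs in arrival order, Theorem 8.1 rules out a version of the conjecture that is uniform in $k$ and the size distribution.

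### 8.2 Can Any Policy Beat Funnel?

**Theorem 8.2.** *If $k\rho\ge k-1$, then for every size distribution and every online policy with a steady state,*
$$\mathbf E[N]\ge k+L-\ln k-1.$$

*Proof.* See Appendix B.

In the range of Theorem 6.1, the infimum of $\mathbf E[N]$ over all distributions and policies is therefore $k+L+O(k^{7/8})$. In particular, Funnel is asymptotically optimal on our examples.

## 9 Conclusion

We have shown that the worst-case ratio of SRPT-$k$ to the optimal online policy, taken over all M/G/$k$ queues, is at least $e/(e-1)$. The same is true of PSJF-$k$ and RS-$k$. On our examples, these policies need about as many jobs as a Poisson population would need to keep the servers busy. Funnel needs only about $k+L$.

The examples are extreme. They use very many servers, loads exponentially close to 1, and sizes whose separation we have not quantified. They do not show that SRPT-$k$ performs poorly on typical workloads. We also do not claim that $e/(e-1)$ is the worst possible ratio. Finding the exact value, and finding how large the ratio can be for small $k$, are natural next steps.

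## Appendix A. Proofs of the Time Scale Lemmas

*Proof of Lemma 6.3.* Start when System $i$ empties. Because arrivals are Poisson, this begins a fresh cycle of System $i-1$. For the $m$th cycle of System $i-1$, let $C_m$ be its length, $A_m$ the class $i$ work that arrives during it, and $\Gamma_m$ the integral of $c$ over it. These triples are i.i.d., each component has a finite exponential moment, and
$$\mathbf E[A_m-\Gamma_m]=(a_i-\mathbf E[c])\,\mathbf E[C_m]<0.$$

Let $W_m$ be the class $i$ work at the start of cycle $m$. During the cycle, the work either stays above $w$ or is at most $w$ at some moment. By (a),
$$W_{m+1}\le\max\{W_m+A_m-\Gamma_m,\;w+A_m\}.$$
So for small $\theta>0$, there are $\kappa<1$ and $K<\infty$ with
$$\mathbf E[e^{\theta W_{m+1}}\mid W_m]\le\kappa e^{\theta W_m}+K.$$
This drift condition implies that for some $w'$, the return time of $(W_m)$ to $[0,w']$ has a geometric tail, uniformly over starting points in $[0,w']$ [14, Chapter 15].

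At each return, there is a fixed positive probability that no job of System $i$ arrives in the next $w'$ time units. In that case, System $i$ is empty by the end of this period, by (b). The number $R$ of cycles needed for System $i$ to empty again therefore has a geometric tail. Finally,
$$\mathbf P\{C_1+\dots+C_R>t\}\le\mathbf P\{R>\alpha t\}+\mathbf P\{C_1+\dots+C_{\lfloor\alpha t\rfloor}>t\},$$
and both terms decay exponentially in $t$ when $\alpha>0$ is small. ∎

The same argument, with intervals of unit length in place of cycles, shows that System 1 is regular.

*Proof of Lemma 6.4.* (a) Let $K$ bound $|\gamma-c|$. The cycle containing time 0 has finite mean length, and it contributes at most $K$ times that length to $\sigma$.

Let $D_1,D_2,\dots$ be the integrals of $\gamma-c$ over the subsequent cycles, and let $C_1,C_2,\dots$ be their lengths. The $D_m$ are i.i.d. with negative mean and a finite exponential moment. So for small $\theta>0$, we have $\kappa=\mathbf E[e^{\theta D_1}]<1$ and $\mathbf E[e^{\theta KC_1}]<\infty$. These cycles contribute at most
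$$Y=\sup_{m\ge0}\,(D_1+\dots+D_m+KC_{m+1}),$$
and $\mathbf E[e^{\theta Y}]\le\sum_m\kappa^m\,\mathbf E[e^{\theta KC_1}]<\infty$. The cycles before time 0 are handled in the same way.

(b) Tag a job that arrives at time 0 and departs at time $T$. Let $s\le0$ be the start of its busy period. Under FCFS,
$$x+A[s,0)=\int_s^Tc(v)\,dv\ge\gamma(T-s)-\sigma.$$
The tagged arrival sees the stationary distribution of both $c$ and the earlier arrivals. By (6.2) and Little's law, the mean number of jobs is
$$\frac ax\,\mathbf E[T]\le\frac a\gamma\Big(1+\frac a{2(\gamma-a)}+\frac{\mathbf E[\sigma]}x\Big).$$
For large $x$, this is at most $\frac a\gamma\big(1+\frac a{\gamma-a}\big)=\frac a{\gamma-a}$. ∎

## Appendix B. A Lower Bound for All Policies

*Proof of Theorem 8.2.* Let $W_r$ be the total remaining size of the jobs whose remaining size is at most $r$. Let $a(r)=\lambda\mathbf E[S\,\mathbf 1(S\le r)]$. The WINE formula [16] states that
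$$N=\int_0^\infty\frac{W_r}{r^2}\,dr.$$

Under any policy, $\mathbf E[W_r]$ is at least its value in the M/G/$\infty$, and at least its value under SRPT on one server of speed $k$ [16, 17]. These values are $\lambda\mathbf E[\min(S,r)^2]/2$ and $\lambda\mathbf E[\min(S,r)^2]/(2(k-a(r)))$. Combining them as in [17] gives
$$\mathbf E[N]\ge\int_0^\infty\varphi(a(r))\,\frac{\lambda\mathbf E[\min(S,r)^2]}{2r^2}\,dr,\qquad\varphi(v)=\max\Big\{1,\frac1{k-v}\Big\}.\tag{B.1}$$

We bound the right side uniformly in $S$. For $u\in(0,k\rho)$, let $s(u)=\inf\{r:a(r)\ge u\}$. Then
$$\lambda\mathbf E[\min(S,r)^2]=\int_0^{k\rho}\frac{\min(s(u),r)^2}{s(u)}\,du,\qquad\varphi(a(r))=1+\int_0^{k\rho}\varphi'(v)\,\mathbf 1(s(v)\le r)\,dv.$$
Define
$$Q(x,y)=\int_y^\infty\frac{\min(x,r)^2}{2xr^2}\,dr=\begin{cases}x/(2y),&x\le y,\\[2pt]1-y/(2x),&x\ge y.\end{cases}$$
Thus $Q\ge0$, $Q(x,0)=1$, and $Q(x,y)+Q(y,x)=1$. The right side of (B.1) equals
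$$k\rho+\iint_{0<v<u<k\rho}\Big(\varphi'(v)\,Q(s(u),s(v))+\varphi'(u)\,Q(s(v),s(u))\Big)\,dv\,du.$$
Since $\varphi$ is convex, $\varphi'(u)\ge\varphi'(v)$, so the integrand is at least $\varphi'(v)$. Therefore
$$\mathbf E[N]\ge\int_0^{k\rho}\varphi(u)\,du=k-1+\ln\frac1{k(1-\rho)}=k+L-\ln k-1.\qquad∎$$
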